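# Stability of Subgradient Descent in the Plane: Random Initialization and the Exact Effect of Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** On nonsmooth convex losses, $T$ steps of (stochastic) gradient descent with step size $\eta$ on $n$ samples have uniform stability $O(\eta\sqrt T+\eta T/n)$. Bassily, Feldman, Guzmán and Talwar (2020) proved this bound and matched it in dimension $\min\{T,1/\eta^2\}$, from one particular initial point. They asked for lower bounds that survive random initialization and other forms of randomization.

We show that the $\eta\sqrt T$ term is already present in dimension two, for every distribution of the initial point. It is absent in dimension one. We then determine the effect of gradient noise. With Gaussian noise of standard deviation $\sigma$, the worst-case uniform stability of full-batch gradient descent is
$$\Theta\Big(\min\Big\{1,\ \frac{\eta T}{n}+\min\Big\{\eta\sqrt T,\ \frac{\eta T}{n\sigma}\Big\}\Big\}\Big)$$
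in every dimension $d\ge2$, throughout the natural range of step sizes. No other independent noise of the same variance does better. For SGD, the planar lower bound survives Gaussian noise of order $1/\sqrt{\log T}$. Constant noise restores the rate $\eta T/n$ of the smooth case, in every dimension.

## 1 Introduction

Uniform stability measures how much the loss of a learned model can change when one training example is replaced (Bousquet and Elisseeff, 2002). It bounds the expected generalization error, and it is one of the few tools that apply to gradient methods which reuse their data.

Consider convex $1$-Lipschitz losses on the unit ball. If the losses are also sufficiently smooth, SGD has uniform stability $O(\eta T/n)$ (Hardt et al., 2016). Without smoothness, Bassily et al. (2020) showed that an additional term $\eta\sqrt T$ appears. This term does not decrease with $n$, and it is the reason their optimal risk bounds need $T=n^2$ iterations.

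Their lower bound has two limitations. First, it spends a new orthogonal direction at every step, so it needs dimension $\min\{T,1/\eta^2\}$. Second, it starts the algorithm exactly at the origin, next to a point where many linear pieces meet. The authors observe that random initialization defeats the construction and that randomly rotating the loss does not repair it. Their first open problem asks for lower bounds that are robust to randomization.

One could therefore hope to improve the bound in low dimension, or by randomizing the algorithm. We show how much can be gained from low dimension, random initialization, random sampling and additive noise.

### 1.1 Our Results

We study projected subgradient methods that add noise $\sigma\xi_t$ to each subgradient. The noiseless methods correspond to $\sigma=0$. Our lower bounds hold in the range
$$\frac{C_0}{T}\le\eta\le\frac{1}{(1+\sigma)\sqrt T},\tag{1}$$
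where $C_0$ is a large absolute constant. Up to constants, a smaller step size does not let the gradient steps cross the domain. With a larger one, either $\eta\sqrt T$ is a vacuous bound or the noise alone crosses the domain.

**Theorem 1.** *Assume (1), and let*
$$\Gamma=\min\Big\{1,\ \frac{\eta T}{n}+\min\Big\{\eta\sqrt T,\ \frac{\eta T}{n\sigma}\Big\}\Big\}.$$

*(a) In every dimension, for every convex $1$-Lipschitz loss and every convex domain in the unit ball, full-batch GD with Gaussian noise has uniform stability at most $4\Gamma$.*

*(b) There is a convex $1$-Lipschitz loss on the unit disk of $\mathbb R^2$ on which full-batch GD has uniform stability $\Omega(\Gamma)$. This holds for every distribution of the initial point and all independent, centered noise vectors $\xi_t$ whose coordinates have variance at most one.*

Table 1 summarizes our bounds. Each lower bound holds in the plane, for every initialization. It extends to all $d\ge2$ by taking a two-dimensional disk as the domain.

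| Algorithm | Setting | Uniform stability |
|---|---|---|
| GD, SGD with replacement | $d=1$, any $\sigma$ | $O(\eta+\eta T/n)$ |
| GD | $d\ge2$, $\sigma\le\sqrt T/n$ | $\Theta(\eta\sqrt T+\eta T/n)$ |
| GD | $d\ge2$, $\sigma\ge\sqrt T/n$ | $\Theta((1+1/\sigma)\,\eta T/n)$ |
| SGD, with replacement or with permutations | $d\ge2$, $\sigma\le c/\sqrt{\log T}$, $T\le n^2$ | $\Omega(\min\{1,T/n\}\,\eta\sqrt T)$ |
| SGD with replacement | $d\ge2$, $\sigma\ge1$ | $\Theta(\eta T/n)$ |

*Table 1: Worst-case uniform stability under Gaussian noise in the range (1). All entries are capped at a constant.*

Two consequences stand out.

- **Low dimension and random initialization do not help.** With the step size $\eta=\sqrt n/T$ that targets optimization error $1/\sqrt n$, noiseless GD needs $\Omega(n^2)$ iterations to be $O(1/\sqrt n)$-stable, even in the plane.
- **Constant noise replaces smoothness.** With $\sigma\ge1$, $K$ passes of SGD have expected generalization error $O(\eta K)$, improving on $O(\eta(\sqrt{Kn}+K))$. This covers the noise level of the private algorithm of Bassily et al. (2020).

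Our lower bounds concern the expected loss, so they also bound uniform argument stability from below, however the two runs share their randomness. Our noise-dependent upper bounds concern uniform stability only.

### 1.2 Overview of Techniques

- **Upper bounds.** Noise makes the trajectories on neighboring datasets close in KL divergence. The usual conversion to stability pays the diameter of the domain. We pay only the fluctuation of the output. The output may be a discontinuous function of the noise, but any Lipschitz statistic of it is within $O(\eta\sqrt T)$ of a Lipschitz function of the noise. This gives dimension-free concentration.

- **Lower bounds.** Consider the thin wedge $f(u,v)=(|v|-\eta/4-\varepsilon u)_+$ with $\varepsilon=1/(2\sqrt T)$. Started at $(0,0)$, the subgradient method never moves. Started at $(0,\eta/2)$, it jumps across the wedge at every step and gains $\eta\varepsilon$ in $u$, for a total of about $\eta\sqrt T/2$. Thus one oscillating coordinate can do the work of $T$ orthogonal ones.

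  To make this robust for GD, we build a loss on which $v$ runs through a short cycle that erases its own history. The cycle leaves $u$ unchanged to the left of a threshold, and pushes $u$ forward to the right of it. A weak drift, supplied by a few data points, decides whether $u$ crosses the threshold. For SGD we use two attracting regimes with opposite drifts, and a single sampled point selects between them.

### 1.3 Other Related Work

Lei and Ying (2020) obtained upper bounds with a similar $\eta\sqrt T$ term. Lower bounds of order $\eta T/n$ are known already for smooth losses (Chen et al., 2018; Zhang et al., 2021).

Lower bounds on generalization error also imply instability (Amir et al., 2021a; Livni, 2024; Vansover-Hager et al., 2025; Burla and Livni, 2026). In particular, Amir et al. (2021b) treat arbitrary randomized full-batch methods, in dimension exponential in $n$. This route needs growing dimension, because in the plane uniform convergence caps the generalization error at $O(1/\sqrt n)$.

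In the plane, Shin and Park (2026) obtain instability caused by rounding to fixed-point arithmetic. Josz and Lai (2022) give a nonconvex function with a local minimum from which the subgradient method escapes. Our losses are convex and our updates are exact. Slow zigzagging along a thin wedge is itself familiar from the perceptron.

Bounding the divergence between noisy trajectories is a known technique (Mou et al., 2018; Pensia et al., 2018). The closest upper bound to ours is that of Mou et al., which needs no convexity. On a domain of radius $R$ it gives $O(R\sqrt T/(n\sigma))$ for GD. We show that convexity replaces $R$ by $\eta\sqrt T(1+\sigma)$. For example, take $T=n$, $\eta=n^{-3/4}$ and $\sigma=R=1$. The bounds of Bassily et al. and Mou et al. are then $n^{-1/4}$ and $n^{-1/2}$, while the true rate is $n^{-3/4}$. Gopi et al. (2022) used a related passage from divergence to transport distance for Gibbs distributions.

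## 2 Notation and Preliminaries

The domain $\mathcal X\subset\mathbb R^d$ is compact and convex. Each loss $f(\cdot,z)$ is convex and $L$-Lipschitz on $\mathbb R^d$, and $\nabla f(\cdot,z)$ is a fixed measurable choice of subgradient. On a dataset $S=(z_1,\dots,z_n)$, the algorithms compute
$$x^{t+1}=\mathsf{Proj}_{\mathcal X}\big(x^t-\eta(g_t+\sigma\xi_t)\big)\quad(1\le t<T),\qquad \mathcal A(S)=\bar x=\frac1T\sum_{t=1}^Tx^t .$$
They differ in the choice of $g_t$.

- **GD:** $g_t=\frac1n\sum_i\nabla f(x^t,z_i)$.
- **SGD with replacement:** $g_t=\nabla f(x^t,z_{i_t})$, with $i_t$ independent and uniform on $[n]$.
- **SGD with permutations:** the same, with $(i_t)$ a concatenation of permutations of $[n]$. The permutations may be fixed or random.

The initial point, the indices and the noise are independent of one another and of the data. Noise is *admissible* if the $\xi_t$ are independent and centered and each coordinate has variance at most one. It is *Gaussian* if in addition $\xi_t\sim\mathcal N(0,I_d)$.

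**Uniform stability.** Write $S\simeq S'$ if the datasets differ in one entry, and define
$$\gamma=\sup_{S\simeq S',\,z}\big|\mathbb Ef(\mathcal A(S),z)-\mathbb Ef(\mathcal A(S'),z)\big|.$$
The expected generalization error is at most $\gamma$ (Hardt et al., 2016, Theorem 2.2).

**Concentration.** A random variable $Y$ is *$\nu$-subgaussian* if $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2\nu^2/2}$ for all real $\lambda$. We use the following standard facts (see Boucheron et al., 2013).

- **(F1)** A $\nu$-Lipschitz function of a standard Gaussian vector is $\nu$-subgaussian.
- **(F2)** A function of $m$ independent variables that changes by at most $2a$ when one variable changes is $a\sqrt m$-subgaussian. In particular, a variable with values in an interval of length $2a$ is $a$-subgaussian.
- **(F3)** A sum of a $\nu_1$-subgaussian and a $\nu_2$-subgaussian variable, possibly dependent, is $(\nu_1+\nu_2)$-subgaussian.
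- **(F4)** If $Y$ is $\nu$-subgaussian under $P$, then $|\mathbb E_QY-\mathbb E_PY|\le\nu\sqrt{2\,\mathrm{KL}(Q\|P)}$.

## 3 Upper Bounds on Uniform Stability

### 3.1 The Basic Lemma

The first part of the following lemma is a version of the basic lemma of Bassily et al. (2020).

**Lemma 2.** *Let $h_t$ be convex and $L$-Lipschitz, let $x^1=y^1$, and suppose*
$$x^{t+1}=\mathsf{Proj}_{\mathcal X}(x^t-\eta\nabla h_t(x^t)+a_t),\qquad y^{t+1}=\mathsf{Proj}_{\mathcal X}(y^t-\eta\nabla h_t(y^t)+a_t').$$
*Then $\|x^t-y^t\|\le2L\eta\sqrt{t-1}+\sum_{j<t}\|a_j-a_j'\|$. If $d=1$, the first term can be replaced by $2L\eta$.*

*Proof.* Let $\delta_t=\|x^t-y^t\|$. Subgradients are monotone and projections are nonexpansive, so
$$\delta_{t+1}\le\sqrt{\delta_t^2+4L^2\eta^2}+\|a_t-a_t'\|.$$
The first claim follows by induction, using $\sqrt{(p+q)^2+r^2}\le\sqrt{p^2+r^2}+q$ for $q\ge0$.

If $d=1$, the numbers $x^t-y^t$ and $\nabla h_t(x^t)-\nabla h_t(y^t)$ cannot have opposite signs. Hence $\delta_{t+1}\le\max\{\delta_t,2L\eta\}+|a_t-a_t'|$, which gives the second claim. ∎

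Run GD or SGD with replacement on $S\simeq S'$ with shared randomness, and put the effect of the replaced point into $a'_t$. Then $\mathbb E\|a_t-a'_t\|\le 2L\eta/n$, and so
$$\gamma\le2L^2\eta\big(\sqrt T+T/n\big),\qquad\text{and}\qquad\gamma\le2L^2\eta(1+T/n)\ \text{ if }d=1.\tag{2}$$

### 3.2 Upper Bounds for Noisy GD and SGD

**Theorem 3.** *With Gaussian noise and any $\eta,\sigma>0$, in any dimension,*
$$\gamma_{\sf GD}\le\frac{2L^2\eta T}{n}\Big(1+\frac{2L}{\sigma}\Big),\qquad \gamma_{\sf SGD}\le\frac{6L^2\eta T}{n}\Big(1+\frac{2L}{\sigma}\Big)e^{2L^2/\sigma^2},$$
*where SGD samples with replacement.*

*Proof.* Condition on $x^1$. Fix $S\simeq S'$ and a $1$-Lipschitz function $\varphi$.

*Concentration.* Let $\Psi(i,\xi)$ be the value of $\varphi(\bar x)$ on $S$, as a function of the indices and the noise. For GD the indices play no role. Define
$$\mathrm{dist}\big((i,\xi),(i',\xi')\big)=\sum_{t<T}\big(2L\eta\,\mathbf 1\{i_t\ne i_t'\}+\eta\sigma\|\xi_t-\xi_t'\|\big).$$
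By Lemma 2, the values of $\Psi$ at two arguments differ by at most $2L\eta\sqrt T$ plus their distance. Therefore
$$\Psi_0(i,\xi)=\inf_{i',\xi'}\big\{\Psi(i',\xi')+\mathrm{dist}\big((i,\xi),(i',\xi')\big)\big\}$$
is $1$-Lipschitz for $\mathrm{dist}$ and satisfies $0\le\Psi-\Psi_0\le2L\eta\sqrt T$. Write
$$\Psi=\big(\Psi_0-\mathbb E[\Psi_0\mid i]\big)+\mathbb E[\Psi_0\mid i]+(\Psi-\Psi_0).$$
For fixed $i$, Cauchy–Schwarz shows that $\Psi_0$ is $\eta\sigma\sqrt T$-Lipschitz in $\xi$. By (F1), the first term is $\eta\sigma\sqrt T$-subgaussian. By (F2), each of the other two is $L\eta\sqrt T$-subgaussian. By (F3), $\Psi$ is $\nu$-subgaussian with $\nu=\eta\sqrt T(\sigma+2L)$.

*Divergence.* Let $P$ and $Q$ be the laws of the sequence of noisy subgradients on $S$ and $S'$. This sequence determines $\bar x$. Given the past, the next noisy subgradient has a law $P_x$ or $Q_x$ that depends only on the current point $x$. The chain rule gives $\mathrm{KL}(Q\|P)\le T\sup_x\mathrm{KL}(Q_x\|P_x)$.

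For GD, $P_x$ and $Q_x$ are Gaussians whose means differ by at most $2L/n$. Hence $\mathrm{KL}(Q_x\|P_x)\le2L^2/(n\sigma)^2$.

For SGD, let $\phi_i$ be the density of $\mathcal N(\nabla f(x,z_i),\sigma^2I)$. Let $j$ be the replaced position and $\phi_j'$ the corresponding density for $S'$. Then
$$\mathrm{KL}(Q_x\|P_x)\le\chi^2(Q_x\|P_x)=\frac1{n^2}\int\frac{(\phi_j'-\phi_j)^2}{\frac1n\sum_i\phi_i}\le\frac1{n^2}\max_i\int\frac{(\phi_j'-\phi_j)^2}{\phi_i},$$
where the last step uses convexity of $y\mapsto1/y$. Now $(\phi_j'-\phi_j)^2\le2(\phi_j'-\phi_i)^2+2(\phi_j-\phi_i)^2$. Also, two of these Gaussians with means at distance $a\le 2L$ have $\chi^2$-divergence $e^{a^2/\sigma^2}-1$. Thus
$$\mathrm{KL}(Q_x\|P_x)\le\frac{4}{n^2}\big(e^{4L^2/\sigma^2}-1\big)\le\frac{16L^2}{n^2\sigma^2}\,e^{4L^2/\sigma^2}.$$
Apply (F4) with $\varphi=f(\cdot,z)/L$ and average over $x^1$. ∎

Theorem 1(a) follows from Theorem 3, from (2), and from the trivial bound $\gamma\le2$.

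## 4 Lower Bounds on Uniform Stability

In this section $\mathcal X$ is the unit disk, $L=1$, condition (1) holds, the noise is admissible, and $x^1$ has an arbitrary distribution on $\mathcal X$.

The data domain always contains a test point with loss $x_1$, the first coordinate of $x$. If $S^+$ and $S^-$ differ in at most $k$ entries, changing these entries one at a time gives
$$\gamma\ge\frac1k\,\big|\mathbb E\bar x_1(S^+)-\mathbb E\bar x_1(S^-)\big|.\tag{3}$$
By conditioning, (3) also holds for a random pair $(S^+,S^-)$ that is independent of the algorithm's randomness. Different constructions can be combined into one loss by taking the union of their data domains.

### 4.1 The Linear Term

We first check that the known $\eta T/n$ lower bound holds in our setting.

**Lemma 4.** *For GD and for SGD with replacement, there are linear losses with $\gamma\ge\frac1{17}\min\{1,\eta T/n\}$.*

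*Proof.* Let $\mu=16/(\eta T)\le1$, $k=\lceil\mu n\rceil$ and $\lambda=\mu n/k\le1$. Let $S^\pm$ have $k$ points with loss $\mp\lambda x_1$ and $n-k$ points with loss zero.

On $S^+$, the vector $g_t$ has conditional mean $(-\mu,0)$, and $\mathbb E\|g_t\|^2\le\mu$. Expanding $\|x^{t+1}-(1,0)\|^2$ and summing over $T$ steps gives
$$2\eta\mu T\,(1-\mathbb E\bar x_1)\le4+\eta^2T(\mu+2\sigma^2).$$
By (1), $1-\mathbb E\bar x_1\le\frac18+\frac\eta2+\frac1{16}\le\frac12$. Symmetrically, $\mathbb E\bar x_1\le-\frac12$ on $S^-$. Now apply (3). ∎

### 4.2 A Common Framework

**Rescaling.** Put $\kappa=\eta/20$. We specify convex $20$-Lipschitz functions $h(\cdot,z)$ and set $f(x,z)=\frac\kappa{20}h(x/\kappa,z)$. The rescaled iterates $(u_t,v_t)=x^t/\kappa$ then follow the same algorithm on $h$, with step size one, on the disk of radius $\varrho=20/\eta$.

The noise added at step $t$ is $(\zeta_t,e_t)=-\tau\xi_t$, where $\tau=20\sigma$. By (1),
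$$20\sqrt T\le\varrho\le20T/C_0,\qquad T\ge C_0^2 .$$

**Parameters.** We choose a small absolute constant $\alpha$. We then choose $c_0$ small and $C_0$ large, both depending only on $\alpha$. Set
$$\ell=\alpha\sqrt T,\qquad\varepsilon=\frac1{20\ell},\qquad N=\lceil\ell/\varepsilon\rceil=\lceil20\alpha^2T\rceil,\qquad T_0=1+2\lceil2\varrho\rceil .$$
These choices ensure that $\ell\ge10^4$, $N\ge6\sqrt T$, $20N\le T/2$ and $T_0\le N/200$.

Let $B$ be the largest absolute value of a sum of consecutive $\zeta_t$'s or of consecutive $e_t$'s. Kolmogorov's maximal inequality gives
$$\mathbb P(B>y)\le8\tau^2T/y^2.\tag{4}$$

**Lemma 5.** *Let $S^+$ and $S^-$, possibly random as in (3), differ in at most $k$ entries. Run the algorithm on both with shared randomness, and let $D_t=u_t^+-u_t^-$. Suppose that:*

*(i) $\mathbb E[\,|D_t|\mid\xi\,]\le50\sqrt T$ for all $t$;*

*(ii) some event $\mathcal G$, determined by the noise, has $\mathbb P(\mathcal G)\ge1-\alpha^2$ and $\mathbb E[D_t\mid\mathcal G]\ge\ell/10$ for $20N\le t\le T$.*

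*Then $\gamma=\Omega(\eta\sqrt T/k)$.*

*Proof.* For $t\ge20N$ we have $\mathbb ED_t\ge(1-\alpha^2)\ell/10-50\alpha^2\sqrt T$. The earlier times form an $O(\alpha^2)$ fraction of all times, and they satisfy $\mathbb ED_t\ge-50\sqrt T$. So the average of $\mathbb ED_t$ is at least $(\alpha/10-O(\alpha^2))\sqrt T$. We fix $\alpha$ so that this is at least $\alpha\sqrt T/20$. Multiply by $\kappa$ and apply (3). ∎

The next lemma brings any initial point into the region where our constructions operate. The factors $\pi_t$ represent projection onto the disk.

**Lemma 6.** *Let $y_{t+1}=\pi_t(y_t+m_t+w_t)$ for $t\ge t_1$, where $\pi_t\in[0,1]$ and $y_{t_1}\le\varrho$. Assume that all sums of consecutive $w_t$'s are at most $B$. Let $A,A'\ge0$. Suppose that $m_t\le A'$ always, and that $m_t\le-\frac12$ whenever $y_t>A$. Then $y_t\le A+A'+B$ for $t\ge t_1+2\varrho$.*

*Proof.* Suppose $y_t>A$. Let $[t',t]$ be the longest interval ending at $t$ on which $y>A$. Within it, $y_{j+1}\le y_j-\frac12+w_j$. If $t'=t_1$, summing gives $y_t\le B$. Otherwise $y_{t'}\le A+A'+w_{t'-1}$, and summing gives the claim. ∎

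All training losses below contain the term $W(u)=\operatorname{dist}(u,[0,\ell])$, and we take $W'=0$ on $[0,\ell]$. The remaining terms will move $u$ by at most $4\varepsilon$ per step. Apply Lemma 6 with $A'=2$ to $u$ (with $A=\ell$) and to $-u$ (with $A=0$). Whenever $B\le\ell/100$, we get
$$-0.02\,\ell\le u_t\le1.02\,\ell\qquad\text{for all }t\ge1+\lceil2\varrho\rceil.\tag{5}$$
At a tie in a maximum, $\nabla h$ may use the gradient of any maximizing piece.

### 4.3 Lower Bounds for Full-Batch GD

**Theorem 7.** *If $\sigma\le c_0$, there is a loss, depending only on $n,T,\eta,\sigma$, for which GD has*
$$\gamma=\Omega\Big(\frac{\eta\sqrt T}{1+n\sigma/\sqrt T}\Big).$$

Together with Lemma 4, this proves Theorem 1(b) for $\sigma\le c_0$. For $\sigma>c_0$, Lemma 4 alone suffices.

**The construction.** Define
$$s=\max\big\{\tau,\ \min\{c_0,\sqrt T/n\}\big\},\qquad\Delta=\sqrt s,\qquad\omega=200\alpha^{-3}s\sqrt T,$$
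$$b=\ell/4,\qquad\theta=b+2\omega,\qquad\mu=4\omega/N .$$
Since $s\le20c_0$, a small enough $c_0$ ensures that
$$\Delta\le\tfrac1{20},\qquad\omega\le\ell/100,\qquad\mu\le\min\{\varepsilon,1/\sqrt T\}.$$
We also have $\varepsilon\omega\ge s$.

Let $V$ be a convex function with $V'(u)=-\min\{\varepsilon,(b-u)_+\}$. It moves $u$ up to $b$ without overshooting. Let $p_0(v)$ be the convex function with $p_0(0)=0$ whose derivative is $v-10$ clipped to $[-17,0]$. With $r=\varepsilon(u-\theta)$, define
$$p_1=2v-2r,\qquad p_2=3v-2,\qquad p_3=5v-10,$$
$$p_4=6v-17-\Delta(v-10),\qquad p_5=6v-17+\Delta(v-10)+r,$$
and
$$H(u,v)=W(u)+V(u)+\max\{p_0,p_1,\dots,p_5\}.$$

Let $k=\lceil\mu n\rceil$ and $\lambda=\mu n/k\le1$. Every point of $S^-$ has loss $H$. In $S^+$, we replace $k$ of these losses by $H-\lambda u$, keeping the same choice of $\nabla H$. Both functions are convex and $20$-Lipschitz. GD on $S^+$ is GD on $H$ with an extra increment $\mu$ in $u$ at each step.

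We also put the mirror images of these two losses under $u\mapsto-u$ in the data domain. We may therefore assume that $\mathbb P(u_1\le0)\ge\frac12$.

**The good event.** Call step $t$ *quiet* if $|e_t|\le\Delta/3$, and *loud* otherwise. Let
$$M=\sum_{t\text{ loud}}(61+|e_t|),\qquad\mathcal G=\{B\le\omega/2\}\cap\{2\varepsilon M\le\omega/2\}.$$
Since $\mathbb Ee_t^2\le\tau^2\le s^2$,
$$\mathbb EM\le T\big(549\tau^2/\Delta^2+3\tau^2/\Delta\big)\le552\,Ts.$$
By Markov's inequality, $\mathbb P(2\varepsilon M>\omega/2)\le0.552\alpha^2$. By (4), $\mathbb P(B>\omega/2)\le\alpha^6/1000$. Hence $\mathbb P(\mathcal G)\ge1-\alpha^2$.

Until the end of Lemma 10 we work on $\mathcal G$. There (5) holds and $M\le N/400$.

**Active pieces.** Under (5) we have $|r|\le\frac1{20}$. For $v<-\frac12$, piece 0 is positive and all others are negative. For $v>\frac12$, we have $p_0\le0<p_1$. Moreover,
$$p_2-p_1=v-2+2r,\qquad p_3-p_2=2(v-4),$$
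and for $v\in[0,10.1]$ both $p_4-p_3$ and $p_5-p_3$ are within $0.6$ of $v-7$. This gives the following table.

| Range of $v$ | $v<-\frac12$ | $[0.9,1]$ | $[3.9,4)$ | $(4,4.1]$ | $[9.9,10.1]$ |
|---|---|---|---|---|---|
| Maximal piece | 0 | 1 | 2 | 3 | 4 or 5 |

Piece 5 moves $u$ by $-\varepsilon$ and piece 1 moves it by $2\varepsilon$. The other pieces do not move it.

Apply Lemma 6 to $\pm v$ from time $1+\lceil2\varrho\rceil$, with $A=\frac12$ and $A'=17$. This gives $|v_t|\le18+B$ for $t\ge T_0$. From then on every point being projected has norm at most $2\ell<\varrho$, so the projection is inactive.

Call a step $t\ge T_0$ a *reset* if it uses piece 0 and $v_t\ge-7$. A reset produces $v_{t+1}=10+e_t$. A *cycle* consists of a reset and all following steps before the next reset. The last cycle may be cut off at time $T$. A cycle is *regular* if all its steps are quiet.

**Lemma 8.** *On either dataset, the following hold.*

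*(a) The first reset occurs at a time $t_*\le N/100$. Irregular cycles contain at most $M$ steps in total.*

*(b) A regular cycle is either **short**, using pieces $(0,4,3)$, or **long**, using pieces $(0,5,2,1)$. It is short if $u\le\theta-\omega$ at its second step, and long if $u\ge\theta+\omega$ there.*

*Proof.* (a) Let $\Phi(v)=v+7$ for $v\ge-7$, and $\Phi(v)=|v|+12$ for $v<-7$. Consider a quiet step that is not a reset.

- If it uses piece 0, then $v_t<-7$ and $v_{t+1}=v_t+17+e_t$. Either $v_{t+1}<-7$ and $\Phi$ drops by at least 16, or $\Phi(v_{t+1})<18$ and $\Phi(v_t)>19$.
- Otherwise $v_t\ge-\frac12$ and $-7\le v_{t+1}\le v_t-1$.

In both cases $\Phi$ drops by at least one. Any step at all satisfies
$$\Phi(v_{t+1})\le|v_t|+29+|e_t|\le\Phi(v_t)+36+|e_t|.$$
Since $\Phi\ge0$, a run of non-reset steps starting at time $t$ has length at most $\Phi(v_t)+\sum(37+|e_j|)$, where the sum is over its loud steps.

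It follows that $t_*\le T_0+30+B+M\le N/100$. After a reset at time $t$ we have $\Phi(v_{t+1})\le22+|e_t|$. So an irregular cycle has length at most $24+\sum(37+|e_j|)\le\sum(61+|e_j|)$, summed over its loud steps. Adding over irregular cycles gives at most $M$.

(b) Let the cycle start at $t$. At $v_{t+1}=10+e_t$ we have
$$p_5-p_4=2\Delta e_t+\varepsilon(u_{t+1}-\theta),\qquad|2\Delta e_t|<s\le\varepsilon\omega .$$
So piece 4 is used if $u_{t+1}\le\theta-\omega$, and piece 5 is used if $u_{t+1}\ge\theta+\omega$.

After piece 4, $v_{t+2}\in[4+\Delta/3,\,4+5\Delta/3]$. Piece 3 is used next and gives $v_{t+3}\in[-1,-0.9]$. The following step is a reset.

After piece 5, $v_{t+2}\in[4-5\Delta/3,\,4-\Delta/3]$. Piece 2 is used next and gives $v_{t+3}\in[0.9,1]$. Piece 1 then gives $v_{t+4}\in[-1.2,-0.9]$. The following step is a reset. ∎

A short cycle does not move $u$, while a long cycle advances it by $\varepsilon$. The next two lemmas show that the drift $\mu$ decides which kind prevails.

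**Lemma 9.** *On $S^-$, if $u_1\le0$, then $u_t\le b+\omega\le0.26\,\ell$ for all $t$.*

*Proof.* Let $t\le t_*$ and suppose $u_t>0$. Sum the increments since the last time $u$ was nonpositive. Projection only lowers positive values, so $u_t\le1+3\varepsilon t_*+B\le b$.

Suppose now that $t>t_*$ is the first time with $u_t>b+\omega=\theta-\omega$. Let $j\in[t_*,t)$ be the last earlier time with $u_j\le b$. By the definitions of $W$ and $V$,
$$u_j-W'(u_j)-V'(u_j)\le b.$$
At steps $j+1,\dots,t-1$, both $W'$ and $V'$ vanish. By Lemma 8(b), no regular cycle has used piece 5 or piece 1 before time $t$. Hence $u_t\le b+B+2\varepsilon M\le b+\omega$, a contradiction. ∎

**Lemma 10.** *On $S^+$, from any initial point, $u_t\ge0.9\,\ell$ for all $t\ge20N$.*

*Proof.* To cancel the backward move within a long cycle, let $\hat u_t=u_t+\varepsilon$ if step $t-1$ is the second or third step of a long regular cycle. Otherwise let $\hat u_t=u_t$. For $t\ge t_*$,
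$$\hat u_{t+1}\ge\hat u_t-W'(u_t)-V'(u_t)+\mu+\varepsilon I_t+(\zeta_t-\varepsilon J_t).\tag{6}$$
Here $I_t$ indicates the fourth step of a long regular cycle, and $J_t$ indicates a step of an irregular cycle. Over any interval, the terms in parentheses sum to at least $-\omega$. Also $-V'\ge0$ everywhere, and $-W'(u)\ge0$ for $u\le\ell$.

Suppose, for a contradiction, that $u_t\le\ell$ throughout $[t_*,20N]$.

*Reaching $b$.* If $u_t\le b-\varepsilon$ throughout $[t_*,t_*+N]$, then $-V'=\varepsilon$ there. By (6), $\hat u_{t_*+N}\ge-0.02\ell+\varepsilon N-\omega>b$, which is impossible. So some $t_1\in[t_*,t_*+N]$ has $u_{t_1}>b-\varepsilon$. At that time $\hat u_{t_1}-V'(u_{t_1})\ge b$.

*Crossing the threshold.* For $t_1+N\le t\le20N$, inequality (6) gives
$$\hat u_t\ge b+\mu N-\omega=\theta+\omega.$$
We have $\hat u=u$ at the second step of a cycle, and $t_1+N\le3N$. So every regular cycle starting in $[3N,20N)$ is long.

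*Running to $\ell$.* The interval $[3N,20N)$ contains at least $(17N-M)/4-2\ge4N$ complete regular cycles. By (6), $\hat u_{20N}\ge\hat u_{3N}+4\varepsilon N-\omega\ge3\ell$. This is the desired contradiction.

Thus $u_j>\ell$ for some $j\in[t_*,20N]$. Given $t\ge20N$, sum (6) from the last time $j\le t$ with $u_j>\ell$. This gives $u_t\ge\ell-1-\omega-\varepsilon\ge0.9\ell$. ∎

*Proof of Theorem 7.* Lemma 2 gives $|D_t|\le40\sqrt T+\mu T\le41\sqrt T$, which is condition (i) of Lemma 5.

Let $t\ge20N$. On $\mathcal G$, Lemmas 9 and 10 give $D_t\ge0.64\ell$ when $u_1\le0$. When $u_1>0$, Lemma 10 and (5) give $D_t\ge-0.12\ell$. The initial point is independent of $\mathcal G$, so $\mathbb E[D_t\mid\mathcal G]\ge0.26\ell$. This is condition (ii).

Finally, $\mu=O(s/\sqrt T)$ and $s\le20\sigma+\sqrt T/n$. Hence $k=O(1+n\sigma/\sqrt T)$, and Lemma 5 completes the proof. ∎

### 4.4 Lower Bounds for SGD

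In SGD one data point controls an entire step. This allows a simpler construction that tolerates much more noise.

**Theorem 11.** *Let $T\le n^2$ and $\sigma\le c_0$, and suppose that $\mathbb P(\sigma\max_t\|\xi_t\|_\infty>\frac1{40})\le c_0$. There is a loss, depending only on $T$ and $\eta$, for which SGD with replacement and SGD with permutations both have*
$$\gamma=\Omega\big(\min\{1,T/n\}\,\eta\sqrt T\big).$$

For a small absolute constant $c$, the noise conditions hold for Gaussian noise with $\sigma\le c/\sqrt{\log T}$. They also hold for noise with coordinates in $[-1,1]$ and $\sigma\le c$. When $T>n^2$, the term $\eta\sqrt T$ is dominated by $\eta T/n$.

*Proof.* Let $\psi$ be the convex function whose derivative is $v$ clipped to $[-3,3]$. We use three losses:
$$h_0=W(u)+\psi(v)+\max\{\varepsilon u,\ 2|v|-2-\varepsilon u\},$$
$$h_-=W(u)+\psi(v)+\varepsilon u,\qquad h_+=W(u)+\psi(v)+2v-\varepsilon u .$$
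Let $k=\lceil6n/N\rceil$, and let $\mathcal K\subseteq[n]$ be a uniformly random set of size $k$. The dataset $S^\pm$ has loss $h_\pm$ at the positions in $\mathcal K$ and loss $h_0$ elsewhere.

We have $\|\nabla h_+-\nabla h_-\|\le3$, and each step uses an index in $\mathcal K$ with probability $k/n$. By Lemma 2,
$$\mathbb E[\,|D_t|\mid\xi\,]\le40\sqrt T+3Tk/n\le40\sqrt T+3T/n+18T/N\le46\sqrt T .$$
This is condition (i) of Lemma 5.

Let $\mathcal G$ be the event that $B\le\ell/100$ and $|e_t|\le\frac12$ for all $t$. By (4) and the hypotheses, $\mathbb P(\mathcal G)\ge1-\alpha^2$ for small $c_0$. On $\mathcal G$, the bound (5) holds, and every step satisfies $|v_{t+1}|\le(|v_t|-3)_++\frac52$. So from time $T_0$ on, $|v_t|\le3$, $|\varepsilon u_t|\le0.06$, and the projection is inactive.

Call $v$ *inner* if $|v|\le\frac12$, and *outer* if $\frac32\le|v|\le\frac52$. From time $T_0$ on, two rules hold.

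- A step on $h_-$, or a step on $h_0$ from an inner point, ends at an inner point. It changes $u$ by $-W'(u_t)-\varepsilon+\zeta_t$.
- A step on $h_+$, or a step on $h_0$ from an outer point, ends at an outer point. It changes $u$ by $-W'(u_t)+\varepsilon+\zeta_t$.

Let $\mathcal H$ be the event that some step $t_1\in[T_0,T_0+N)$ uses an index in $\mathcal K$. It is independent of the noise. With replacement, $\mathbb P(\mathcal H^c)\le e^{-kN/n}\le e^{-6}$. With permutations, these $N$ steps contain either a whole epoch or at least $N/2$ distinct indices, so $\mathbb P(\mathcal H^c)\le e^{-kN/(2n)}\le e^{-3}$. In both cases $\mathbb P(\mathcal H)\ge0.95$.

On $\mathcal G\cap\mathcal H$, the run on $S^+$ follows the second rule at every step from $t_1$ on. It reaches $u\ge\ell$ within $2N$ further steps, because $-0.02\ell+2\varepsilon N-B>\ell$. Summing from the last visit to $[\ell,\infty)$ then gives $u_t^+\ge\ell-1-B\ge0.9\ell$ for $t\ge20N$. Symmetrically, $u_t^-\le0.1\ell$.

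On $\mathcal G\setminus\mathcal H$, the bound (5) gives $D_t\ge-1.04\ell$. Hence, for $t\ge20N$,
$$\mathbb E[D_t\mid\mathcal G]\ge0.95\cdot0.8\,\ell-0.05\cdot1.04\,\ell\ge\ell/10 .$$
This is condition (ii). Since $k=O(1+n/T)$, Lemma 5 gives the theorem. ∎

## 5 Implications of Our Stability Bounds

### 5.1 When Gradient Descent Is Optimally Stable

The step size $\eta=\sqrt n/T$ balances the optimization term $1/(\eta T)$ against $\eta T/n$. Substituting it in Theorem 1 gives the following.

**Corollary 12.** *Let $d\ge2$, $n\ge C_0^2$, $T\ge(1+\sigma)^2n$ and $\eta=\sqrt n/T$. The worst-case uniform stability of GD with Gaussian noise is*
$$\Theta\Big(\frac1{\sqrt n}\Big(1+\min\Big\{\frac n{\sqrt T},\frac1\sigma\Big\}\Big)\Big).$$
*It is $O(1/\sqrt n)$ exactly when $\max\{\sqrt T/n,\sigma\}=\Omega(1)$. The lower bound holds on the unit disk for every initialization.*

### 5.2 Generalization of Multi-pass Noisy SGD

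**Corollary 13.** *Run SGD with replacement for $T=Kn$ steps, with Gaussian noise of level $\sigma\ge L$. Its expected generalization error is at most $134L^2\eta K$. If $\mathcal X$ has radius $R$, $\sigma=L$, $K\ge d$ and $\eta=R/(LK\sqrt n)$, its expected excess population risk is $O(LR/\sqrt n)$.*

*Proof.* The first claim is Theorem 3, since $18e^2\le134$. The standard analysis of SGD bounds the expected optimization error by $2R^2/(\eta T)+\eta(L^2+d\sigma^2)/2$. The expected excess risk is at most the sum of the two errors. With the stated parameters, each is $O(LR/\sqrt n)$. ∎

## 6 Discussion and Open Problems

The $\eta\sqrt T$ term needs only two dimensions, and no choice of initialization removes it. Additive noise does remove it, and for GD Theorem 1 gives the exact tradeoff. Three questions remain open.

First, for SGD with Gaussian noise in the range $1/\sqrt{\log T}\ll\sigma\ll1$, we do not know whether the factor $e^{O(1/\sigma^2)}$ in Theorem 3 is necessary.

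Second, Theorem 3 compares the distributions of the two outputs. We do not know whether two runs driven by the *same* noise of level $\sigma\ge L$ stay within $o(\eta\sqrt T)+O(\eta T/n)$ of each other in fixed dimension.

Third, we have treated constant step sizes and noise added to the gradient. It would be interesting to find the corresponding tradeoffs for random step sizes and for random perturbations of the query point.

## References

Amir, I., Koren, T., and Livni, R. (2021a). SGD generalizes better than GD (and regularization doesn't help). *COLT*.

Amir, I., Carmon, Y., Koren, T., and Livni, R. (2021b). Never go full batch (in stochastic convex optimization). *NeurIPS*. arXiv:2107.00469.

Bassily, R., Feldman, V., Guzmán, C., and Talwar, K. (2020). Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*. arXiv:2006.06914.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

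Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR*, 2:499–526.

Burla, T. and Livni, R. (2026). All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350.

Chen, Y., Jin, C., and Yu, B. (2018). Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619.

Gopi, S., Lee, Y. T., and Liu, D. (2022). Private convex optimization via exponential mechanism. *COLT*.

Hardt, M., Recht, B., and Singer, Y. (2016). Train faster, generalize better: Stability of stochastic gradient descent. *ICML*.

Josz, C. and Lai, L. (2022). Lyapunov stability of the subgradient method with constant step size. arXiv:2211.14850.

Lei, Y. and Ying, Y. (2020). Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*.

Livni, R. (2024). The sample complexity of gradient descent in stochastic convex optimization. *NeurIPS*.

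Mou, W., Wang, L., Zhai, X., and Zheng, K. (2018). Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints. *COLT*. arXiv:1707.05947.

Pensia, A., Jog, V., and Loh, P.-L. (2018). Generalization error bounds for noisy, iterative algorithms. *ISIT*. arXiv:1801.04295.

Shin, J. and Park, S. (2026). Uniform stability and generalization error of GD and SGD on fixed-point parameters. arXiv:2606.06934.

Vansover-Hager, S., Koren, T., and Livni, R. (2025). Rapid overfitting of multi-pass SGD in stochastic convex optimization. *ICML*.

Zhang, Y., Zhang, W., Bald, S., Pingali, V., Chen, C., and Goswami, M. (2021). Stability of SGD: Tightness analysis and improved bounds. arXiv:2102.05274.
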